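# Variational Bayes for Dirichlet Process Mixtures Recovers the Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a Dirichlet process mixture does not recover the number of components of a finite mixture. Its mean-field variational approximation is nevertheless widely used for this purpose, because it appears to switch off the components that it does not need. We prove that it does. The result covers exponential family kernels, including Gaussians with unknown covariance matrices, every fixed concentration parameter $\alpha$, and every truncation level from the true order up to the sample size $n$. The optimal variational posterior has one substantial component for each true component, and all the others together receive $O_P(1)$ observations. Consequently, the mixing measure is recovered at the rate $n^{-1/2}$, and a tuning-free estimator of the number of components is consistent. When surplus components are available, the variational probability of the true number of occupied clusters stays away from both zero and one for fixed $\alpha$. It tends to one if and only if $\alpha\to0$, however slowly.

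## 1. Introduction

Dirichlet process (DP) mixtures are a standard tool for clustering when the number of clusters is unknown. Miller and Harrison (2013, 2014) showed that their posterior for this number is inconsistent. Even for standard normal data, the posterior probability of a single cluster can tend to zero.

Several remedies have been analyzed. Guha, Ho and Nguyen (2021) merge and truncate posterior draws, using a known contraction rate. Ohn and Lin (2023) let the concentration parameter decrease with $n$. Ascolani et al. (2023) give it a prior and obtain consistency for particular kernels, chiefly ones with bounded and separated supports. For the mixing measure, the general contraction rate with Gaussian kernels is logarithmic (Nguyen, 2013).

In machine learning, the posterior is often replaced by the stick-breaking mean-field approximation of Blei and Jordan (2006). One sets a generous truncation level and reports the components that survive. This practice rests on the observation that variational Bayes (VB) prunes redundant components (Corduneanu and Bishop, 2001). It raises the question of whether the approximation is consistent even though its target is not.

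The closest theory concerns finite mixtures with a fixed number of fitted components and symmetric Dirichlet weights. Watanabe and Watanabe (2006) bound their variational free energy. Wang and Yang (2024) prove consistency of model selection by the evidence lower bound, emptying of surplus components for suitable hyperparameters, and parametric rates up to logarithmic factors. Weak limits and phase transitions for variational mixtures are the subject of the recent preprint arXiv:2612.16309. We know of no result that answers the question for the DP with a growing truncation level.

There are three difficulties. The stick-breaking prior charges a surplus component of size $t$ a penalty of order $\log t$, rather than $\log n$, so small components are nearly free. The number of such components is unbounded. Finally, with unknown covariances the likelihood is unbounded, and one Gaussian can be imitated arbitrarily well by many narrower ones. The order estimation theory of Gassiat and van Handel (2013) permits unboundedly many components, but its application to mixtures treats location families and penalties that diverge with $n$.

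*Our contribution:* We show that the total weight of the surplus variational components is $O_P(\alpha/n)$, and that the remaining components converge at the rate $n^{-1/2}$. Neither rate has a logarithmic factor. We require no compactness of the parameter space, no separation beyond distinctness of the true components, and no known bound on their number. The variational assignment probabilities converge to the true ones uniformly over the sample, so even the most extreme observation does not open a cluster of its own. We also determine exactly when the variational distribution of the number of occupied clusters is consistent.

The main tool is a bound of order $J(\log\log n)^2$ on the log likelihood ratio of $J$-component mixtures on a growing sieve. It holds simultaneously for all $J$ and needs no analysis of the singularities of the model.

Section 2 gives the model. Sections 3 and 4 treat the components and the partition, respectively. Section 5 derives consistent point estimators, and Section 6 discusses the scope of the results. Supporting results are proved in the Appendix.

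## 2. Model and Assumptions

Consider a minimal exponential family of densities with respect to a measure $\mu$,
$$f_\theta(x)=\exp\{\theta^\top y(x)-A(\theta)\},$$
whose natural parameter space $\Theta\subseteq\mathbb R^d$ is open. The observations $x_1,\dots,x_n$ are i.i.d. with density
$$p_0=\sum_{k=1}^{K_0}w_k^0f_{\theta_k^0},$$
where the weights are positive and the atoms are distinct. Put $G_0=\sum_kw_k^0\delta_{\theta_k^0}$.

**Prior distribution:** Independently, let $v_k\sim\mathrm{Beta}(1,\alpha)$ and $\theta_k\sim H$ for $k\ge1$. Set $\pi_k=v_k\prod_{j<k}(1-v_j)$ and $G=\sum_k\pi_k\delta_{\theta_k}$. The model draws labels $z_i$ independently from $\pi$, and then $x_i$ from $f_{\theta_{z_i}}$. We write $\Pi$ for the prior of $(v,\theta,z)$.

**Assumptions:** Let $\varrho(\theta)=\inf\{s>0:\int e^{|y|/s}f_\theta\,d\mu\le2\}$.

- **(A1)** $H$ has a positive continuous density on $\Theta$, and $\int(e^{c|\theta|}+e^{cA(\theta)}+\varrho(\theta)^c)\,dH<\infty$ for some $c>0$.
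- **(A2)** The functions $f_{\theta_k^0}$ and $y_jf_{\theta_k^0}$, for $k\le K_0$ and $j\le d$, are linearly independent.
- **(A3)** For each fixed $J$, if sub-probability mixtures $\sum_{k\le J}a_{kn}f_{\theta_{kn}}$ converge to $p_0$ in $L_1(\mu)$, then $\sum_{k\le J}a_{kn}\delta_{\theta_{kn}}$ converges weakly to $G_0$.

Assumptions (A2) and (A3) express identifiability. Lemma 7.1 verifies all three, for every $G_0$, in the following models:

1. multivariate Gaussian kernels with known covariance and a normal base;
2. multivariate Gaussian kernels with unknown mean and covariance and any proper normal–Wishart base;
3. Poisson kernels with a gamma base.

**Notation:** "With high probability" (w.h.p.) means with probability tending to one under $p_0$, and $E_0$ is expectation under $p_0$. Positive constants $c,C$ may change from line to line and do not depend on $n$. Inequalities are asserted for all large $n$. Put $R=\log^2n$, $L=\log\log n$, and
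$$\ell(p)=\sum_i\log\frac{p(x_i)}{p_0(x_i)},\qquad h(p)=\|\sqrt p-\sqrt{p_0}\|_{L_2(\mu)}.$$

**Kullback–Leibler divergence:** With $d_{KL}(q,P)=E_q\log(dq/dP)$, we use the Gibbs inequality and its discrete form for a probability vector $\phi$:
$$E_q\Psi\le d_{KL}(q,P)+\log\int e^\Psi dP,\qquad \sum_k\phi_k\log\frac{u_k}{\phi_k}\le\log\sum_ku_k.\tag{1}$$

## 3. Consistency of the variational posterior for the components

**Variational Family:** The family consists of all distributions under which the variables $v_k,\theta_k,z_i$ are mutually independent and every $z_i$ is at most $T$. This is the factorization of Blei and Jordan (2006), with the truncation placed on the labels as in Hughes and Sudderth (2013). The deterministic quantities $T$ and $\alpha$ may depend on $n$, subject to
$$\text{(C1)}\qquad K_0\le T\le n,\qquad 1/n\le\alpha\le\bar\alpha,$$
where $\bar\alpha$ is any constant.

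The variational posterior $q^*$ is any member of the family that minimizes the divergence to the posterior. Equivalently, it maximizes the centered evidence lower bound
$$\mathcal L(q)=E_q\sum_i\log\frac{f_{\theta_{z_i}}(x_i)}{p_0(x_i)}-d_{KL}(q,\Pi).$$
The maximum $\mathcal L^*$ is attained almost surely (Lemma 7.2).

**Evidence lower bound:** Write
$$\phi_{ik}=q(z_i=k),\qquad n_k=\sum_i\phi_{ik},\qquad N_k=\sum_{j\ge k}n_j.$$
Given $\phi$, the optimal factor for $v_k$ is $\mathrm{Beta}(1+n_k,\alpha+N_{k+1})$. The optimal factor for $\theta_k$ is $q_k(d\theta)=Z_k^{-1}\prod_if_\theta(x_i)^{\phi_{ik}}H(d\theta)$, where $Z_k$ normalizes. With these factors,
$$\mathcal L=-\sum_{i,k}\phi_{ik}\log\{\phi_{ik}p_0(x_i)\}+\log E_\Pi\prod_k\pi_k^{n_k}+\sum_k\log Z_k.\tag{2}$$
The beta integrals telescope:
$$E_\Pi\prod_k\pi_k^{n_k}=\frac{\Gamma(\alpha)}{\Gamma(\alpha+N_1)}\prod_k\frac{\Gamma(1+n_k)}{1+N_k/\alpha}.\tag{3}$$
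If $n_k<n_{k+1}$, exchanging the two labels strictly increases (2). Hence $n_1\ge n_2\ge\cdots$ at $q^*$, an ordering noted by Kurihara, Welling and Teh (2007).

Define
$$g_a(t)=\log\frac{\Gamma(a+t)}{\Gamma(a)}-t\log t+t,\qquad b_k=g_1(n_k)-\log(1+N_k/\alpha),$$
and let $\tilde f_k=\exp(E_{q_k}\log f_\theta)$. Then (2) becomes
$$\mathcal L=\sum_{i,k}\phi_{ik}\log\frac{(n_k/n)\tilde f_k(x_i)}{\phi_{ik}p_0(x_i)}-\sum_kd_{KL}(q_k,H)+\sum_kb_k-g_\alpha(n).\tag{4}$$
For any other factors $q_k$, the right side is a lower bound for $\mathcal L^*$. Put
$$\bar\theta_k=E_{q_k}\theta,\qquad D_k=E_{q_k}A(\theta)-A(\bar\theta_k)\ge0,\qquad\Omega_k=d_{KL}(q_k,H)+n_kD_k.$$
Since $\tilde f_k=e^{-D_k}f_{\bar\theta_k}$, for any $k$ we may replace the pair $(\tilde f_k,d_{KL}(q_k,H))$ in (4) by $(f_{\bar\theta_k},\Omega_k)$.

Stirling's formula gives $g_1(t)=\frac12\log(1+t)+O(1)$ uniformly in $t\ge0$. Therefore
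$$b_k\le-\tfrac12\log n_k-\log(\bar\alpha/\alpha)+C\qquad\text{if }n_k\ge1.\tag{5}$$

Unless stated otherwise, these quantities now refer to $q^*$. We call $m=\sum_{k>K_0}n_k$ the *surplus count*.

**Theorem 3.1.** *Suppose (A1)–(A3) and (C1) hold. Then, after a data-dependent relabeling of the true components:*

1. $m=O_P(\alpha)$.
2. *For each $k\le K_0$,* $\ |n_k/n-w_k^0|+E_{q_k}|\theta-\theta_k^0|=O_P(n^{-1/2})$.
3. $\displaystyle\mathcal L^*=-\Big(\frac{K_0(d+1)-1}{2}+\alpha\Big)\log n+(K_0-1)\log\alpha+O_P(1)$.

For fixed $\alpha$ and $T>K_0$, the order in part 1 is exact, by Theorem 4.2.

The proof compares lower and upper bounds for $\mathcal L^*$. Each true component costs
$$\lambda_n=\tfrac{d+1}2\log n+\log(\bar\alpha/\alpha).$$
Proposition 7.9 first shows that the surplus count is subpolynomial in $n$. The argument below reduces it to a constant.

*Proof.* Let $p_\xi$ be the $K_0$-component mixture with parameter $\xi=(w_k,\theta_k)_{k\le K_0}$. Let $\xi^0$ be the true value, and put $\hat\xi=(n_k/(n-m),\bar\theta_k)_{k\le K_0}$. By Proposition 7.9, w.h.p.
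$$m\le e^{L^4},\qquad|\hat\xi-\xi^0|\le n^{-1/3},\qquad\max_i|y(x_i)|\le R.$$
On this event,
$$\max_{i,\ k\le K_0}\left|\log\frac{(n_k/n)f_{\bar\theta_k}(x_i)}{w_k^0f_{\theta_k^0}(x_i)}\right|\le n^{-1/4}.\tag{6}$$

For $t\ge0$, define
$$W(t,\theta)=e^{-t}\prod_i\Big(1+\frac{tf_\theta(x_i)}{np_0(x_i)}\Big),\qquad Y(t)=\int W(t,\theta)\,dH,\qquad dH_t=\frac{W(t,\cdot)}{Y(t)}\,dH.$$
For $k>K_0$, put $t_k=(1+n^{-1/5})n_k$ and $\Delta_k=d_{KL}(q_k,H_{t_k})$.

In (4), use the pair $(f_{\bar\theta_k},\Omega_k)$ for $k\le K_0$. By (1) and (6), the first sum in (4) is at most
$$\ell(p_{\hat\xi})+n\log(1-m/n)+\sum_i\log\Big(1+\sum_{k>K_0}\frac{t_k\tilde f_k(x_i)}{np_0(x_i)}\Big).$$
We have $n\log(1-m/n)\le-m\le1-\sum_{k>K_0}t_k$. Also, $\log(1+\sum_ku_k)\le\sum_k\log(1+u_k)$ for $u_k\ge0$, and $u\mapsto\log(1+e^u)$ is convex. So the last display is at most
$$\ell(p_{\hat\xi})+1+\sum_{k>K_0}E_{q_k}\log W(t_k,\theta).$$

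For the surplus components,
$$E_{q_k}\log W(t_k,\theta)-d_{KL}(q_k,H)=\log Y(t_k)-\Delta_k.$$
For $k\le K_0$, we have $n_k\ge cn$, and Lemma 7.3(a) with $t=n_k/2$ gives $\Omega_k\ge\frac d2\log n+\frac12n_kD_k-C$. Combining these with (5) and Lemma 7.3(b),
$$\mathcal L^*+g_\alpha(n)+K_0\lambda_n\le O_P(1)-cn|\hat\xi-\xi^0|^2-\frac12\sum_{k\le K_0}n_kD_k-\sum_{k>K_0}\Delta_k+S,\tag{7}$$
where $S=\sum_{k>K_0}\{b_k+\log Y(t_k)\}$.

By Proposition 7.7, the left side of (7) is at least $-C$. By Proposition 7.11, there is a sequence $\epsilon_n\to0$ such that, w.h.p.,
$$S\le C+\log\{(1+m)^{-1/2}+\epsilon_n\}-\log\frac{1+m/\alpha}{1+m/\bar\alpha}.\tag{8}$$
In particular, $S\le C$. It follows from (7) that $S=O_P(1)$ and
$$n|\hat\xi-\xi^0|^2+\sum_{k\le K_0}n_kD_k+\sum_{k>K_0}\Delta_k=O_P(1).\tag{9}$$

The first logarithm in (8) now gives $m=O_P(1)$, and the second then gives $m/\alpha=O_P(1)$. This proves part 1. Part 2 follows from (9) and the second inequality in Lemma 7.3(a). Finally, the left side of (7) is $O_P(1)$, and $g_\alpha(n)=(\alpha-\frac12)\log n+\log\alpha+O(1)$. This proves part 3. ∎

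The pruning comes from (5). Under the mean-field approximation, a surplus component of size $t$ pays about $\frac12\log t$ or more for its weight, whatever the value of $\alpha$. Its likelihood gain is at most about $\log Y(t)$, and Lemma 7.10 shows that this falls short when $t$ is large.

## 4. Consistency of the variational posterior for the partition

Let $\phi_k^0(x)=w_k^0f_{\theta_k^0}(x)/p_0(x)$ for $k\le K_0$, and let $\phi_k^0=0$ for $k>K_0$.

**Theorem 4.1.** *Under the conditions of Theorem 3.1,*
$$\max_{i\le n}\sum_k|\phi_{ik}-\phi_k^0(x_i)|=o_P(1).$$

*Proof.* Optimality in the factor for $z_i$ gives $\phi_{ik}\propto\tilde\pi_k\tilde f_k(x_i)$ for $k\le T$, where $\tilde\pi_k=\exp(E_{q^*}\log\pi_k)$. With $\psi$ the digamma function,
$$\log\tilde\pi_k=\psi(1+n_k)-\psi(1+\alpha+N_k)+\sum_{j<k}\{\psi(\alpha+N_{j+1})-\psi(1+\alpha+N_j)\}.\tag{10}$$
For $k\le K_0$, all arguments are of order $n$, so $\tilde\pi_k=(1+o_P(1))n_k/n$. Also $D_k=o_P(1)$ by (9). Thus (6) yields
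$$\tilde\pi_k\tilde f_k(x_i)=(1+o_P(1))\,w_k^0f_{\theta_k^0}(x_i)$$
uniformly in $i$ and $k\le K_0$.

For the surplus components, Jensen's inequality gives
$$\sum_{k>K_0}\tilde\pi_k\le\sum_{k>K_0}E_{q^*}\pi_k\le E_{q^*}(1-v_{K_0})=\frac{\alpha+m}{1+\alpha+N_{K_0}}=O_P(1/n).\tag{11}$$
By Lemma 7.12, with probability arbitrarily close to one, all their means $\bar\theta_k$ lie in a fixed compact set $\mathcal C\subset\Theta$. Then $\tilde f_k\le F:=\sup_{\theta\in\mathcal C}f_\theta$.

The function $F$ is $\mu$-integrable. Indeed, $\mathcal C$ is covered by finitely many closed cubes inside $\Theta$, and on each cube $e^{\theta^\top y}$ is maximized at a vertex. The variables $F(x_i)/p_0(x_i)$ are therefore i.i.d. with finite mean, and their maximum is $o_P(n)$. By (11),
$$\max_i\sum_{K_0<k\le T}\tilde\pi_k\tilde f_k(x_i)/p_0(x_i)=o_P(1).$$
Normalizing proves the theorem. ∎

Let $K_n$ be the number of distinct labels among $z_1,\dots,z_n$. This is the quantity studied by Miller and Harrison.

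**Theorem 4.2.** *Under the conditions of Theorem 3.1, $E_{q^*}K_n\le K_0+m$ and*
$$q^*(K_n=K_0)=e^{-m}+o_P(1).$$
*Suppose also that $T>K_0$. If $\alpha$ is bounded away from zero, then $1/m=O_P(1)$. Consequently, $q^*(K_n=K_0)\to1$ in probability if and only if $\alpha\to0$.*

*Proof.* The expected number of labels exceeding $K_0$ is $m$, which gives the first claim.

Under $q^*$, a label $k\le K_0$ is unused with probability at most $e^{-n_k}=o_P(1)$. Put $\varphi_i=\sum_{k>K_0}\phi_{ik}$. Then $\sum_i\varphi_i=m=O_P(1)$, and $\max_i\varphi_i=o_P(1)$ by Theorem 4.1. Hence no surplus label is used with probability $\prod_i(1-\varphi_i)=e^{-m}+o_P(1)$.

Now let $\alpha\ge c$ and $k=K_0+1\le T$. In (10), the term $j=K_0$ is at least $-\log n-C$, and all other terms are $O_P(1)$. By Lemma 7.12,
$$\log\tilde f_k(x)\ge-O_P(1)(1+|y(x)|).$$
Choose $C_0$ so that, w.h.p., at least half the observations satisfy $|y(x_i)|\le C_0$. For these, the normalizing sum $\sum_{j\le T}\tilde\pi_j\tilde f_j(x_i)=(1+o_P(1))p_0(x_i)$ is bounded. So $\phi_{ik}\ge e^{-O_P(1)}/n$ uniformly over them, and summing gives $1/m=O_P(1)$.

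If $\alpha\to0$, then $m=o_P(1)$ by Theorem 3.1. Otherwise, apply the preceding paragraph along a subsequence on which $\alpha\ge c$. ∎

## 5. Consistency of variational Bayes estimators

For fixed $\alpha$, a sampled partition can thus contain a few surplus clusters. No particular observation is likely to belong to them, so point estimators are unaffected. Define
$$\hat K=\#\Big\{k:\sum_i\phi_{ik}^2>1\Big\},\qquad\hat z_i\in\arg\max_k\phi_{ik}.$$
Let $\mathcal W_1$ denote the Wasserstein distance of order one.

**Corollary 5.1.** *Under the conditions of Theorem 3.1:*

1. *W.h.p., $\hat K=K_0$. The same holds for $\#\{k:n_k>a_n\}$ whenever $a_n\to\infty$ and $a_n=o(n)$.*
2. *W.h.p., the labels $\hat z_i$ take at most $K_0$ values. They take exactly $K_0$ values w.h.p. if each $k\le K_0$ is the unique maximizer of $\phi^0_k(x)$ on a set of positive probability.*
3. $E_{q^*}\mathcal W_1(G,G_0)=O_P(n^{-1/2})$.

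*Proof.* For $k\le K_0$, we have $\sum_i\phi_{ik}^2\ge n_k^2/n\to\infty$ in probability. Uniformly in $k>K_0$, the sum is at most $m\max_i\varphi_i=o_P(1)$. This proves the claim for $\hat K$, and the claim for $a_n$ follows from Theorem 3.1.

For part 2, no surplus label is a maximizer once $\max_i\varphi_i<1/(K_0+1)$. Under the additional condition, each true label wins by a fixed margin on a set of positive probability. W.h.p. that set contains an observation, and Theorem 4.1 applies.

For part 3, move the first $K_0$ atoms to the true ones, move all others to $\theta_1^0$, and then correct the weights:
$$\mathcal W_1(G,G_0)\le\sum_{k\le K_0}\big(|\theta_k-\theta_k^0|+C|\pi_k-w_k^0|\big)+\sum_{k>K_0}\pi_k|\theta_k-\theta_1^0|.$$
For $k\le K_0$, the beta factors satisfy $E_{q^*}|v_k-n_k/N_k|=O_P(n^{-1/2})$. Hence $E_{q^*}|\pi_k-n_k/n|=O_P(n^{-1/2})$, and Theorem 3.1 bounds the first sum. The second has expectation $O_P(1/n)$, by independence, (11) and Lemma 7.12. ∎

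## 6. Discussion

For a finite mixture, the mean-field approximation recovers the order that the exact DP posterior misses. It does so with a fixed concentration parameter and without merging components. The only remaining inconsistency is a bounded number of observations, assigned at random to surplus clusters when a partition is sampled.

The results concern a global maximizer of the evidence lower bound. They do not assert that coordinate ascent finds one from an arbitrary initialization. They also assume a correctly specified kernel and a fixed dimension. Pitman–Yor priors would need a further argument, because Lemma 7.8 and Proposition 7.11 use the geometric decay of the DP weights.

## 7. Appendix

### 7.1 General Lemmas

**Lemma 7.1.** *The three models listed in Section 2 satisfy (A1)–(A3).*

*Proof.* For (A1), consider Gaussians on $\mathbb R^{d_0}$ with mean $\beta$ and precision $\Lambda$. Then
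$$|\theta|\le C(\operatorname{tr}\Lambda+\beta^\top\Lambda\beta),\quad A=\tfrac12\beta^\top\Lambda\beta-\tfrac12\log\det\Lambda+\text{const},\quad\varrho\le C(1+|\beta|^2+\|\Lambda^{-1}\|).$$
Under a normal–Wishart law, $\operatorname{tr}\Lambda$ and $\beta^\top\Lambda\beta$ have exponential moments. The determinant is a multiple of a product of independent chi-squared variables, so it has a negative moment. The bounds $\|\Lambda^{-1}\|\le(\operatorname{tr}\Lambda)^{d_0-1}/\det\Lambda$ and $|\beta|^2\le\|\Lambda^{-1}\|\beta^\top\Lambda\beta$ now give (A1) by Hölder's inequality. The same bounds apply when $\Lambda$ is fixed. For a Poisson rate $\lambda$, use $\theta=\log\lambda$, $A=\lambda$ and $\varrho\le C(1+\lambda)$.

For (A2), let $Q_k$ be distinct polynomials vanishing at zero, and let $P_k$ be nonzero polynomials. Then $\sum_kP_ke^{Q_k}$ does not vanish identically, since one term dominates at infinity along a generic ray. The same holds on the positive integers.

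For (A3), pass to a subsequence along which the weights converge. A component with positive limiting weight is dominated by a multiple of an $L_1$-convergent sequence, so it is tight and uniformly integrable. Along a further subsequence, its parameters converge to those of a nondegenerate Gaussian, or to a Poisson rate in $[0,\infty)$. The linear independence just proved identifies the limit with $G_0$. In the Poisson case, applying it on $x\ge1$ also leaves no mass for a zero rate. ∎

**Lemma 7.2.** *We have $\log(f_\theta/p_0)\le C(1+|\theta|)(1+|y|)$. For small $c>0$, the function*
$$\Phi(\theta)=c\{|\theta|+\max(A(\theta),0)\}$$
*is convex, has compact sublevel sets in $\Theta$, and satisfies $\int e^\Phi dH<\infty$. Almost surely, $q^*$ exists and all $E_{q_k}\Phi$ are finite.*

*Proof.* Convexity gives $A\ge-C(1+|\theta|)$, and $\log p_0\ge-C(1+|y|)$. These imply the first claim. Extended by $+\infty$ outside $\Theta$, the function $A$ is convex and lower semicontinuous. Together with (A1), this gives the claims about $\Phi$.

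The integral $\int e^\Phi\prod_i(1+f_\theta(x_i)/p_0(x_i))\,dH$ has finite mean, so it is finite almost surely. Up to a data-dependent constant, its integrand dominates $e^\Phi\prod_if_\theta(x_i)^{\phi_{ik}}$ for every $\phi$. Hence the moments are finite, and (2) is continuous on the compact set of possible $\phi$. ∎

**Lemma 7.3.** *(a) If $\bar\theta_k$ lies in a fixed compact subset of $\Theta$, then for $t\ge1$,*
$$d_{KL}(q_k,H)+tD_k\ge\tfrac d2\log t-C,\qquad E_{q_k}|\theta-\bar\theta_k|\le C(\sqrt{D_k}+D_k).$$
*(b) Uniformly on a fixed neighborhood of $\xi^0$,*
$$h(p_\xi)\ge c|\xi-\xi^0|,\qquad\ell(p_\xi)\le O_P(1)-cn|\xi-\xi^0|^2.$$

*Proof.* (a) We have $D_k=E_{q_k}B$, where $B(\theta)=A(\theta)-A(\bar\theta_k)-\nabla A(\bar\theta_k)^\top(\theta-\bar\theta_k)$. Convexity and positivity of $\nabla^2A$ give
$$B\ge c\min(|\theta-\bar\theta_k|^2,|\theta-\bar\theta_k|),$$
which proves the second inequality. The density of $H$ is locally bounded, so $\int e^{-tB}dH\le Ct^{-d/2}$. The first inequality follows from (1).

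(b) Use $K_0-1$ free weights. The Fisher information at $\xi^0$ is nonsingular by (A2), and Fatou's lemma gives the bound on $h$. Near $\xi^0$, the derivatives of $\log p_\xi$ of orders one to three are bounded by $C(1+|y|)^3$. Thus, w.h.p., the Hessian of $\ell(p_\xi)$ is at most $-cnI$ on a fixed neighborhood. The gradient at $\xi^0$ is $O_P(\sqrt n)$, and Taylor's theorem finishes the proof. ∎

**Sieve:** Put $\mathcal X_n=\{x:|y(x)|\le R\}$. Since $|y|$ has an exponential moment, $\int_{\mathcal X_n^c}p_0\,d\mu\le n^{-2}$. So all observations lie in $\mathcal X_n$ w.h.p. Let $\mathcal P_n$ be the set of finite sums $\sum_ka_kf_{\theta_k}$, with any number of terms, such that $a_k\ge0$, $\sum_ka_k\le1$ and $|\theta_k|\le R$. Set
$$D=\lceil R^5\rceil,\qquad M=(D+1)^d+1.$$
Norms of functions below are in $L_2(\mu)$.

Polynomial approximation is a familiar route to entropy bounds for mixtures (Ghosal and van der Vaart, 2001). We need a multiplicative version for square roots.

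**Lemma 7.4.** *There is a linear space $\mathcal S\subset L_2(\mu)$ of dimension at most $M$ with the following properties. Its members vanish outside $\mathcal X_n$, it contains $s_0=\sqrt{p_0}\,1_{\mathcal X_n}$, and every $p\in\mathcal P_n$ has an $s_p\in\mathcal S$ with*
$$\sqrt p\le s_p\le(1+n^{-2})\sqrt p\quad\text{on }\mathcal X_n.$$

*Proof.* For $p\ne0$, write $p(x)=F(y(x))$, where $F(y)=\sum_kc_ke^{\theta_k^\top y}$ and $c_k\ge0$. For complex $y$ with $|\operatorname{Im}y|\le1/R$, every nonzero term has argument in $[-1,1]$. Hence $\operatorname{Re}F>0$ and $\sqrt F$ is holomorphic there.

This region contains the product of $d$ Bernstein ellipses around $[-R,R]$ with parameter $\rho=1+c/R^2$. On that product, $|\sqrt F|\le\sqrt{F(0)}e^{CR^2}$. By Cauchy's estimate, the tensor Chebyshev coefficient of $\sqrt F$ with index $(j_1,\dots,j_d)$ has modulus at most $2^d\sqrt{F(0)}e^{CR^2}\rho^{-\sum_r j_r}$. Truncation at degree $D$ in each coordinate therefore has error at most $\sqrt{F(0)}e^{-cR^3}$.

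For real $|y|\le R$, we have $\sqrt F\ge\sqrt{F(0)}e^{-R^2/2}$, so the relative error is below $n^{-3}$. Divide the truncation by $1-n^{-3}$ and multiply by $1_{\mathcal X_n}$ to obtain $s_p$. Let $\mathcal S$ be spanned by $s_0$ and all such restricted polynomials. They are square integrable because $p_0$ is bounded below on $\mathcal X_n$, so that $\mu(\mathcal X_n)<\infty$. ∎

Fix an orthonormal basis $(e_j)$ of $\mathcal S$, and put $\kappa=\sum_je_j^2$. Outside a single null set,
$$|s|\le\|s\|\sqrt\kappa\quad\text{for all }s\in\mathcal S,\qquad\int\kappa\,d\mu\le M.\tag{12}$$
The next lemma is a variant of the likelihood ratio inequality of Gassiat (2002).

**Lemma 7.5.** *W.h.p., $\ell(p)\le M^2-\frac n2h(p)^2$ for every $p\in\mathcal P_n$.*

*Proof.* Let $\mathbb G_nu=n^{-1/2}\sum_i(u(x_i)-E_0u)$ and $Z^2=\sum_j\{\mathbb G_n(e_j/\sqrt{p_0})\}^2$. Then $E_0Z^2\le M$. Writing $h=h(p)$, we have
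$$\|s_p-s_0\|\le h+n^{-2},\qquad\int(s_p-s_0)\sqrt{p_0}\,d\mu\le-h^2/2+2n^{-2}.$$
If all observations lie in $\mathcal X_n$, then $\log u\le2(\sqrt u-1)$ and the Cauchy–Schwarz inequality give
$$\ell(p)\le2\sum_i\frac{s_p-s_0}{\sqrt{p_0}}(x_i)\le2\sqrt nZ(h+n^{-2})-nh^2+\frac4n\le3Z^2+1-\frac n2h^2.$$
By Markov's inequality, $3Z^2+1\le M^2$ w.h.p. ∎

For $p'\in\mathcal P_n$, let $\mathcal M(J,p')$ consist of the functions
$$p=a_0p'+\sum_{k=1}^Ja_kf_{\theta_k}$$
with $a_k\ge0$, $\sum_{k=0}^Ja_k\le1$, $|\theta_k|\le R$ and $h(p)<2M/\sqrt n$. The next lemma bounds the integral of the maximized likelihood over this class, that is, its Shtarkov (1987) integral.

**Lemma 7.6.** *Uniformly in $J\ge0$ and in nonrandom $p'\in\mathcal P_n$,*
$$E_0\Big[1\{x_1,\dots,x_n\in\mathcal X_n\}\sup_{p\in\mathcal M(J,p')}e^{\ell(p)}\Big]\le e^{C(J+1)L^2}.$$

*Proof.* The supremum is zero for an empty class. Otherwise it can be taken over a countable dense set of parameters, so it is measurable. We use two standard facts.

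- A class of functions that are polynomials of degree at most $l$ in $r$ real parameters has pseudo-dimension at most $2r\log_2(12l)$ (Anthony and Bartlett, 1999, Theorem 8.3).
- A class with pseudo-dimension at most $V$, where $V\ge1$, and envelope $F$ is covered by $(C/\varepsilon)^{2V}$ balls of radius $\varepsilon\|F\|$ in $L_2$ of any finite measure, for $0<\varepsilon<1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

*Step 1: a small partition.* In $p$, replace each $e^{\theta_k^\top y}$, $1\le k\le J$, by its Taylor polynomial of degree $D$. Call the result $\check p$. Since $|\theta_k^\top y|\le R^2$, we have $|\check p-p|\le n^{-2}p$ on $\mathcal X_n$. Hence $|\sqrt{\check p}-s_p|\le2n^{-2}s_p$ there.

For each $x$, the value $\check p(x)$ is a polynomial of degree $D+1$ in the $J(d+1)+1$ parameters $a_0$, $a_ke^{-A(\theta_k)}$ and $\theta_k$. Taking square roots and subtracting a fixed function do not increase pseudo-dimension. So the functions $\sqrt{\check p}-s_0$ on $\mathcal X_n$ have pseudo-dimension at most $V=C(J+1)L$. By (12), they have the envelope $3Mn^{-1/2}\sqrt\kappa$, whose norm is at most $3M^{3/2}n^{-1/2}$.

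Take $\varepsilon=1/(12M^2)$. We obtain a partition of $\mathcal M(J,p')$ into at most
$$(CM^2)^{2V}\le e^{C(J+1)L^2}$$
cells, in each of which the functions $s_p$ have diameter at most $(nM)^{-1/2}$.

*Step 2: the contribution of one cell.* Choose the orthonormal basis so that $e_1$ is proportional to $s_p$ for one member of the cell. Every member then satisfies
$$s_p=ae_1+\sum_{j\ge2}c_je_j,\qquad|a|\le1+n^{-2},\qquad\sum_jc_j^2\le(nM)^{-1}.$$
Expand the product as
$$\prod_is_p(x_i)=\sum_{l=0}^na^{n-l}\sum_{j_1,\dots,j_l\ge2}c_{j_1}\cdots c_{j_l}\,U_{j_1\dots j_l},$$
where
$$U_{j_1\dots j_l}=\sum_{i_1<\dots<i_l}\ \prod_{r=1}^le_{j_r}(x_{i_r})\prod_{i\notin\{i_1,\dots,i_l\}}e_1(x_i).$$
The terms of this last sum are orthonormal in $L_2(\mu^n)$, so its squared norm is $\binom nl$. Apply the Cauchy–Schwarz inequality to the sum over $(j_1,\dots,j_l)$, and Minkowski's inequality to the sum over $l$:
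$$\Big\|\sup_{p\in\text{cell}}\prod_is_p(x_i)\Big\|_{L_2(\mu^n)}\le2\sum_l(nM)^{-l/2}\Big(M^l\binom nl\Big)^{1/2}\le2\sum_l\frac1{\sqrt{l!}}\le C.$$

The expectation in the lemma equals $\int_{\mathcal X_n^n}\sup_p\prod_ip(x_i)\,d\mu^n$. Since $p\le s_p^2$, each cell contributes at most $C$. Summing over the cells completes the proof. ∎

With $p'=0$, Lemmas 7.5 and 7.6 and a union bound show that, w.h.p., $\ell(p)\le CJL^2$ for all $J\ge1$ and all $J$-component mixtures in $\mathcal P_n$. Allowing $p'\ne0$ will let us integrate out the small components instead of counting them.

### 7.2 Lemmas and Propositions for Theorem 3.1

**Proposition 7.7.** $\mathcal L^*\ge-g_\alpha(n)-K_0\lambda_n-C$. *In particular, $\mathcal L^*\ge-C\log n$.*

*Proof.* In (4), take $\phi_{ik}=\phi_k^0(x_i)$, with the true components ordered by decreasing count. For $k\le K_0$, let $q_k$ be uniform on the ball of radius $n^{-1/2}$ around $\theta_k^0$. For $k>K_0$, let $q_k=H$.

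For $k\le K_0$, we have $\tilde f_k\ge e^{-C/n}f_{\theta_k^0}$ and $d_{KL}(q_k,H)\le\frac d2\log n+C$. Since $\sum_kn_k\log(n_k/n)\ge\sum_kn_k\log w_k^0$, the first sum in (4) is at least $-C$. The ordering gives $N_k\le K_0n_k$, so $b_k\ge-\frac12\log n-\log(\bar\alpha/\alpha)-C$ for $k\le K_0$. The other $b_k$ vanish. The last claim follows from (C1). ∎

The next lemma transfers prior tail bounds to $q^*$. This change-of-measure argument is used by Zhang and Gao (2020) and, together with a sieve, by Bhattacharya and Maiti (2020).

**Lemma 7.8.** *W.h.p.,*
$$\max_{k\le T}|\bar\theta_k|\le R,\qquad q^*\big(\max_{k\le T}|\theta_k|\le R\big)\ge\tfrac12,\qquad\sum_{k>R}n_k\le1.$$

*Proof.* Let $\Psi\ge0$ be a function of $(v,\theta,z)$ that does not depend on the data. By (1),
$$E_{q^*}\Psi\le-\mathcal L^*+\log\int e^\Psi\prod_i\frac{f_{\theta_{z_i}}(x_i)}{p_0(x_i)}\,d\Pi.$$
The integral has mean $E_\Pi e^\Psi$. Markov's inequality and Proposition 7.7 give, w.h.p.,
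$$E_{q^*}\Psi\le C\log n+\log E_\Pi e^\Psi.$$

First take $\Psi=c\max_{k\le T}|\theta_k|$, for which $E_\Pi e^\Psi\le Cn$. Then $E_{q^*}\max_{k\le T}|\theta_k|\le C\log n$, which proves the first two claims.

Next, $\Pi(\max_iz_i>R)\le n\{\bar\alpha/(1+\bar\alpha)\}^{R-1}\le e^{-cR}$. Taking $\Psi=cR\,1\{\max_iz_i>R\}$ gives $q^*(\max_iz_i>R)\le C/\log n$. By independence, this probability is at least $1-\exp(-\sum_{k>R}n_k)$. ∎

**Proposition 7.9.** *W.h.p., all observations lie in $\mathcal X_n$, $m\le e^{L^4}$, and $|\hat\xi-\xi^0|\le n^{-1/3}$ after relabeling the true components.*

*Proof.* Work on the event that all observations lie in $\mathcal X_n$ and the conclusions of Lemmas 7.5 and 7.8 hold.

*Step 1: the fitted density.* Put $\hat p=\sum_k(n_k/n)f_{\bar\theta_k}\in\mathcal P_n$. We have $E_\Pi\prod_k\pi_k^{n_k}\le\prod_k(n_k/n)^{n_k}$ and
$$Z_k=e^{-\Omega_k}\prod_if_{\bar\theta_k}(x_i)^{\phi_{ik}}.\tag{13}$$
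Thus (1) and (2) give $\ell(\hat p)\ge\mathcal L^*\ge-C\log n$. By Lemma 7.5,
$$h(\hat p)\le2M/\sqrt n.\tag{14}$$

*Step 2: integrating out the small components.* Let $J=\#\{k:n_k>e^{L^3}\}$ and $m'=N_{J+1}$. By Lemma 7.8, $m'\le Re^{L^3}+1$. Apply (3) to $(n_k)_{k\ge1}$ and to $(n_{J+k})_{k\ge1}$ to obtain
$$E_\Pi\prod_k\pi_k^{n_k}=e^{g_\alpha(m')-g_\alpha(n)+\sum_{k\le J}b_k}\prod_{k\le J}\Big(\frac{n_k}n\Big)^{n_k}\;E_\Pi\prod_{k\le T-J}\Big(\frac{m'\pi_k}n\Big)^{n_{J+k}}.$$
Let $\mathcal B_J=\{\max_{k\le T-J}|\theta_k|\le R\}$. The second claim of Lemma 7.8 implies
$$\prod_{k>J}Z_k\le2E_\Pi\Big[1_{\mathcal B_J}\prod_{k\le T-J}\prod_if_{\theta_k}(x_i)^{\phi_{i,J+k}}\Big].$$
Insert these two displays, and (13) for $k\le J$, into the exponential of (2). Weights and atoms are independent under $\Pi$, so the two expectations combine. Applying the discrete inequality in (1) inside the expectation gives
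$$e^{\mathcal L^*}\le2e^{g_\alpha(m')-g_\alpha(n)+\sum_{k\le J}(b_k-\Omega_k)}\,E_\Pi\Big[1_{\mathcal B_J}\exp\ell\Big(\sum_{k\le J}\frac{n_k}nf_{\bar\theta_k}+\frac{m'}np'\Big)\Big],\tag{15}$$
where $p'=\sum_{k\le T-J}\pi_kf_{\theta_k}$.

By Lemma 7.5, any $p\in\mathcal P_n$ with $h(p)\ge2M/\sqrt n$ has $\ell(p)<0$. So the expectation in (15) is at most
$$I_J=1+E_\Pi\Big[1_{\mathcal B_J}\sup_{p\in\mathcal M(J,p')}e^{\ell(p)}\Big].$$
For each fixed $J$, the law of $p'$ does not depend on the data. Fubini's theorem, Lemma 7.6, Markov's inequality and a union bound show that, w.h.p., $I_J\le e^{C(J+1)L^2}$ simultaneously for all $J\le T$.

Log-convexity of $\Gamma$ gives $g_\alpha(m')\le g_{\bar\alpha}(m')\le C\log(2+m')\le CL^3$. Comparing (15) with Proposition 7.7, and using (5), we find
$$\sum_{k\le J}\Big\{\Omega_k+\tfrac12\log n_k+\log\frac{\bar\alpha}\alpha-CL^2\Big\}\le K_0\lambda_n+CL^3.\tag{16}$$

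*Step 3: counting the large components.* Since $\log n_k>L^3$, each summand in (16) is at least $\frac14\log n_k$. The right side is at most $C\log n$. Hence the number of components with $n_k\ge\sqrt n$ is bounded by a constant. The others have total count at most $R\sqrt n+1=o(n)$.

By (14) and (A3), $\sum_k(n_k/n)\delta_{\bar\theta_k}$ converges weakly to $G_0$ in probability. Choose disjoint closed balls in $\Theta$ around the true atoms. W.h.p., each ball contains some $\bar\theta_k$ with $n_k\ge cn$. By Lemma 7.3(a), each of these $K_0$ components contributes at least $\lambda_n-CL^2$ to (16). Every other $k\le J$ must therefore have $\log n_k\le CL^3$.

It follows that the selected components are the first $K_0$, that $m\le Re^{CL^3}+1\le e^{L^4}$, and that $\hat\xi\to\xi^0$ after relabeling. Finally,
$$h(p_{\hat\xi})\le h(\hat p)+\sqrt{2m/n}=o(n^{-1/3}),$$
and Lemma 7.3(b) gives the stated rate. ∎

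**Lemma 7.10.** *There is a sequence $\epsilon_n\to0$ such that, w.h.p.,*
$$Y(t)\le2e+\epsilon_n\sqrt{1+t}\qquad\text{for all }0\le t\le\tau:=2e^{L^4}.$$

*Proof.* Let $\Theta_n=\{\theta:(1+|\theta|)(1+\varrho(\theta))\le\sqrt{\log n}\}$. By (A1), $H(\Theta_n^c)\le C(\log n)^{-c}$. Split $Y=Y_1+Y_2$ into the integrals over $\Theta_n$ and $\Theta_n^c$. Write $r_i=f_\theta(x_i)/p_0(x_i)$, so that $E_0r_i=1$ and $E_0W\le1$.

For $\theta\in\Theta_n$, Lemma 7.2 and the definition of $\varrho$ give
$$\eta:=E_0[r_11\{r_1>\sqrt n\}]=\int_{\{f_\theta>\sqrt np_0\}}f_\theta\,d\mu\le2e^{-c\sqrt{\log n}}.$$
Define $W'\le W$ by replacing $r_i$ with $r_i1\{r_i\le\sqrt n\}$. For $t\le\tau+1$, put $\zeta=t\eta+t^2/\sqrt n$, so that $\zeta\le e^{-c\sqrt{\log n}}$. By independence,
$$E_0W'=e^{-t}\{1+t(1-\eta)/n\}^n\ge1-\zeta,\qquad E_0W'^2\le e^{t^2/\sqrt n}\le1+2\zeta.$$
Thus $E_0(W-W')\le\zeta$ and $E_0(W'-1)^2\le4\zeta$, so $E_0|W-1|\le3\sqrt\zeta$. Integrate over $\Theta_n$ and sum over the integers $t\le\tau+1$. The total tends to zero, so w.h.p. $Y_1\le2$ at all these integers. Since $W(t,\theta)\le eW(\lceil t\rceil,\theta)$, we get $Y_1\le2e$ on $[0,\tau]$.

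For $Y_2$, expand the product:
$$Y_2(t)=\sum_{j=0}^n\frac{e^{-t}t^j}{j!}V_j,\qquad V_j=\frac{j!}{n^j}\sum_{|I|=j}\int_{\Theta_n^c}\prod_{i\in I}r_i\,dH.$$
Here $V_j\ge0$ and $E_0V_j\le H(\Theta_n^c)$. Let $c_j=\sup_{t\le\tau}e^{-t}t^j/(j!\sqrt{1+t})$. Then $c_0=1$. Maximizing $e^{-t}t^{j-1/2}$ and using Stirling's bound gives $c_j\le1/j$ for $j\ge1$. For $j\ge e^2\tau$, we have $c_j\le(e\tau/j)^j\le e^{-j}$. Hence $\sum_jc_j\le CL^4$, and
$$E_0\sup_{t\le\tau}\frac{Y_2(t)}{\sqrt{1+t}}\le CL^4(\log n)^{-c}\to0.$$
Take $\epsilon_n$ to be the square root of this bound, and apply Markov's inequality. ∎

**Proposition 7.11.** *Inequality (8) holds w.h.p.*

*Proof.* Work on the events of Proposition 7.9 and Lemma 7.10, so that every $t_k\le\tau$. Replacing $\alpha$ by $\bar\alpha$ does not decrease any $b_k$, and it increases $b_{K_0+1}$ by exactly the last logarithm in (8). It remains to bound $\sum_{k>K_0}\sigma_k$, where
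$$\sigma_k=g_1(n_k)+\log Y(t_k)-\log(1+N_k/\bar\alpha).$$

By Lemma 7.10 and $n_k\le N_k$,
$$\sigma_k\le C+\log\{(1+N_k)^{-1/2}+\epsilon_n\}.\tag{17}$$
Hence there is a constant $N_*$ such that $\sigma_k\le0$ whenever $N_k>N_*$.

Let $k_1$ be the first index above $K_0$ with $N_{k_1}\le N_*$. The function $e^tY(t)$ is convex and equals one at zero, so it is at most $1+teY(1)$ on $[0,1]$. Together with Lemma 7.10, this gives $\log Y(t)\le Ct$ on $[0,2N_*]$. On $[0,N_*]$, we also have $\log\Gamma(1+t)\le Ct$ and $\log(1+t/\bar\alpha)\ge ct$. Therefore
$$\sum_{k\ge k_1}\sigma_k\le\sum_{k\ge k_1}\Big\{n_k\log\frac C{n_k}-cN_k\Big\}=\sum_{k\ge k_1}n_k\Big\{\log\frac C{n_k}-c(k-k_1+1)\Big\}\le\sum_{j\ge1}Ce^{-cj}\le C.$$
Here we used $t\log(u/t)\le u$.

If $m\le N_*$, this proves (8). Otherwise, apply (17) to $k=K_0+1$ and discard the other nonpositive terms preceding $k_1$. ∎

### 7.3 Lemma for Theorems 4.1 and 4.2

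**Lemma 7.12.** *We have $\sup_{k>K_0}E_{q_k}\Phi=O_P(1)$. In particular, $\sup_{k>K_0}\Phi(\bar\theta_k)=O_P(1)$.*

*Proof.* By (1), $E_{q_k}\Phi\le\Delta_k+\log\int e^\Phi dH_{t_k}$. By (9), $\sup_k\Delta_k=O_P(1)$.

The function $e^tW(t,\theta)$ is increasing in $t$ and at least one. So for fixed $u$,
$$\sup_{t\le u}\int e^\Phi dH_t\le e^u\int e^\Phi W(u,\theta)\,dH.$$
The right side has mean at most $e^u\int e^\Phi dH<\infty$. Since $\sup_kt_k\le2m=O_P(1)$, the first claim follows. The second follows from convexity of $\Phi$. ∎
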